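# Computing the Irreducible Components of Minor Closed Graph Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Every minor closed class of graphs is a finite union of irreducible classes, those in which any two members are minors of a third. It is shown that the obstruction sets of these components can be computed from the obstruction set of the class. In particular, the joint embedding property is decidable for graph minors, without any bound on treewidth. It follows that every minor closed class can be learned without equivalence queries, if membership queries may be asked about limits of increasing sequences of graphs.

## 1 Introduction

A minor closed class of graphs can be described from outside or from inside. From outside it is described by its obstruction set, which is finite by the theorem of Robertson and Seymour [20]. From inside it is described by finitely many increasing sequences of graphs. The planar graphs need one sequence, the grids. The graphs without two disjoint edges need two, the stars and the triangle, each with more and more isolated vertices. The minors of one sequence form an *ideal*, and every minor closed class is the union of finitely many maximal ideals, its *components* (see [15]). The proof of this fact gives no way of finding the components, or even of counting them. This paper shows how to compute them.

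The problem arises from learning theory. Shawe-Taylor, Domingo, Bodlaender and Abello [22] showed that obstruction sets can be learned from membership and equivalence queries. They observed that their algorithm generalises Angluin's algorithm for monotone DNF formulae [2], and they saw no way of avoiding the equivalence queries. For monotone formulae there is a way, at some cost in time: dualise the hypothesis to obtain its extreme examples, and ask about each of them [3]. For graphs the extreme positive examples are the components. Our theorem is therefore the analogue for graph minors of converting a monotone DNF into a CNF. We show that it is exactly what is needed to remove the equivalence queries.

Computing with ideals is a standard technique for other well quasi orders. It goes back to Valk and Jantzen [23] and is developed in general in [11]. For graph minors, Adler, Grohe and Kreutzer [1] showed how to compute the obstruction set of a union. Hence a class that is not an ideal will eventually be recognised as such. The difficulty is to certify that a class *is* an ideal, that is, that it has the joint embedding property. Braunfeld [4] proved this undecidable for classes given by forbidden induced subgraphs. Carter [5] proved it decidable for minor closed classes of bounded treewidth, and this is the strongest earlier result that we know.

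The general case does not reduce to bounded treewidth in the obvious way, because two thin graphs may only fit together in a thick one. For instance, in the plane, many disjoint paths between two given vertices and many disjoint cycles separating them must form a large grid. We deal with this by allowing parts of a graph to be replaced by surfaces in which anything may be drawn. We show that a mesh of bounded width is enough to force such a surface, and that thin graphs can be drawn in it thinly. A theorem of Courcelle and Sénizergues [8] then supplies the certificate.

Section 2 collects the definitions and the results that we quote. Section 3 derives the main theorem and its consequences from three propositions, which are proved in Sections 4 and 5. Section 6 lists some open questions.

## 2 Definitions and Known Results

Graphs are finite. Loops and parallel edges may occur in drawings, but are ignored when deciding membership in a class. We write $H \preceq G$ if $H$ is a minor of $G$. A *model* of $H$ in $G$ consists of disjoint trees $T_v$, one for each vertex $v$ of $H$, and an edge between $T_u$ and $T_v$ for each edge $uv$. Suppose that $G$ has distinguished vertices, called *roots*, some of which are assigned to vertices of $H$ (several may go to the same vertex). A *rooted model* is one in which each assigned root lies in the tree of its vertex and the other roots are unused.

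For a finite set $O$ of graphs, $\mathrm{Forb}(O)$ is the class of graphs with no minor in $O$. The *obstruction set* of a minor closed class consists of the minimal graphs outside it.

**Theorem 1** [20] *Every minor closed class has a finite obstruction set.*

An *ideal* is a nonempty minor closed class in which any two members are minors of a third. Two members $G_1, G_2$ of $\mathrm{Forb}(O)$ violate this condition exactly when

$$\mathrm{Forb}(O)=\mathrm{Forb}(O\cup\{G_1\})\cup \mathrm{Forb}(O\cup\{G_2\}). \tag{1}$$

By Theorem 1 there is no infinite descending chain of minor closed classes. Repeated use of (1) therefore writes any class as a finite union of ideals. An ideal contained in a finite union of minor closed classes is contained in one of them. So the maximal ideals in this union are uniquely determined, and these are the *components*.

**Theorem 2** [1] *The obstruction set of a union of two minor closed classes can be computed from their obstruction sets.*

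We use monadic second order logic (MSO) and MSO transductions as in [7], with the edges of a graph counted among its elements.

**Theorem 3** [7, 8] *Suppose we are given an integer $k$, an MSO sentence about finite relational structures, and an MSO transduction from such structures to graphs. Consider the images of the structures of treewidth at most $k$ that satisfy the sentence. The obstruction set of the class of all minors of these images can be computed.*

Indeed, taking minors is itself a transduction, so a hyperedge replacement grammar for the class can be constructed [7, Chapter 7]. The obstruction set of a minor closed class can be computed from such a grammar [8]. This gives a short proof of Carter's result.

**Corollary 4** [5] *Given $O$ and $k$, one can decide whether the class $\mathcal B$ of graphs of treewidth at most $k$ in $\mathrm{Forb}(O)$ is an ideal.*

**Proof:** Let $G^+$ be $G$ with a new vertex adjacent to all others. Deleting any one vertex from $G^+$ leaves a graph containing $G$, so $G^+\preceq K^+$ if and only if $G\preceq K$. Since $G^+$ is connected, a nonempty $\mathcal B$ is an ideal exactly when the disjoint unions $G_1^+\sqcup G_2^+$, for $G_1,G_2\in\mathcal B$, have the same minors as the unions $K^+\sqcup K^+$, for $K\in\mathcal B$. Theorem 3 computes both obstruction sets. ∎

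Genus always means Euler genus. A graph is *$\alpha$-nearly embedded* if it is the union of a graph drawn in a closed surface of genus at most $\alpha$ and at most $\alpha$ disjoint *vortices*. A vortex meets the drawn graph in vertices $w_1,\dots,w_n$, which lie in this order around an otherwise empty disc. It has a path decomposition with bags $X_i\ni w_i$ of size at most $\alpha$.

**Theorem 5** [19], [10, Theorem 4] *For each $d$ there is an $\alpha$ such that every graph with no $K_d$ minor has a rooted tree decomposition $(V_t)$ with the following properties. Each $V_t$ has a subset $A_t$ of size at most $\alpha$, containing its intersection with its parent, whose deletion leaves the torso $\alpha$-nearly embedded. For each child $t'$, the set $(V_t\cap V_{t'})\setminus A_t$ lies in a bag of a vortex, or in a vertex, an edge or a facial triangle of the drawn graph.*

We may assume that these triangular faces hold no vortex, since such a vortex has at most three bags and can be moved into $A_t$.

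**Theorem 6** [12] *For each $\alpha$ there is a $q$ such that no $\alpha$-nearly embedded graph has as a minor the $q\times q$ grid with an extra vertex adjacent to all others.*

**Theorem 7** [21, (3.1)] *For each $p$ there is an $h$ with the following property. Let a graph be the union of $K$ and a graph $D$ drawn in a surface. Let $v$ be a vertex of $D$ inside $h$ nested closed discs, which are bounded by disjoint cycles of $D$ and contain no vertex of $K$. Let $W$ be a set of at most $p$ vertices of $K$, and $M$ a subgraph containing $W$. Then some subgraph $M'$ containing $W$ avoids $v$, connects the same pairs of $W$ as $M$ does, and satisfies $M'\cap K\subseteq M$.*

The constants in Theorems 5 to 7 are computable; see [12], [13], [14] and [6]. We also use the following consequence of the grid theorem [10, Theorem 6 and Lemma 7]. A graph of sufficiently large treewidth drawn in a given surface contains a large *flat wall*, that is, a subdivided hexagonal grid drawn in the usual way in a disc.

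Finally we describe the queries. The Teacher holds a minor closed class $\mathcal G$.

- ◇ A **membership** query presents a graph and asks whether it belongs to $\mathcal G$.
- ◇ A **limit** query presents the obstruction set of an ideal and asks whether this ideal is contained in $\mathcal G$. No counterexample is returned.

A membership query is the limit query for the ideal of minors of a single graph. In a finite partial order every ideal has this form, so the two kinds of query coincide there.

## 3 Decomposing minor closed classes

We can now state our main result.

**Theorem 8** *There is an algorithm which, given a finite set $O$ of graphs, decides whether $\mathrm{Forb}(O)$ is an ideal and computes the obstruction sets of all its components.*

The proof needs some notation for graphs with surfaces attached.

### 3.1 Frames and ribbons

A *sheet* on a graph $X$ is a compact connected surface with finitely many boundary points marked as *ports*. Each port is assigned a vertex of $X$. The boundary circles are called *holes*, and the genus of the sheet is that of the surface with its holes capped. A *filling* $\Phi$ is a graph drawn in the sheet which meets the boundary only in ports. We form $X+\Phi$ by identifying each port with its vertex.

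A *$w$-frame* has a set of roots and is of one of two kinds, defined recursively.

1. A *plain frame* consists of a graph on a *bag* of at most $w$ vertices, which contains the roots, and finitely many *children*. These are $w$-frames whose roots lie in the bag.
2. A *surface frame* has the following parts.
   - Bags $B_1,\dots,B_n$ of at most $w$ vertices, each vertex lying in consecutive bags. A set $A$, containing the roots, is common to all the bags.
   - Finitely many children, each with its roots in one bag.
   - A sheet of genus at most $w$ with between $1$ and $w$ *fixed* holes, each carrying a port. The ports are $p_1,\dots,p_n$, listed hole by hole in cyclic order, and $p_i$ is assigned a vertex of $B_i$.
   - A finite *palette* of $w$-frames. The roots of each are $A$ and a list of one, two or three further vertices, its *nodes*.

A *layout* of a frame is a graph with sheets, obtained as follows. Take the bags and a layout of each child. For a surface frame, take also any finite list of *copies*, which are layouts of palette frames, with repetition allowed. The copies share $A$ and are otherwise disjoint. For each copy cut a new hole in the sheet, with ports for its nodes. If the sheet is orientable, we fix an orientation and place these ports clockwise.

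A *realisation* is a layout together with a filling of each sheet. Let $\mathcal M(F)$ be the class of minors of realisations of $F$. This class is an ideal. Given two realisations, we use the copies of both, superimpose the drawings with new vertices at the crossings, and treat the children recursively.

A *ribbon* is a connected simple graph of maximum degree three, with numbered edge ends at each vertex and a sign on each edge. As usual, these data determine a thickening of the graph to a surface. At least one leaf is marked as a port, and at least two vertices are not ports. Capping the boundary circles without ports gives the *sheet of the ribbon*. Two ribbons with the same ports are *equivalent* if their sheets are homeomorphic by a map fixing the ports.

The *$N$-mesh* $L^N$ of a ribbon $L$ is the following filling of its sheet. Replace each vertex other than a port by an $N\times N$ grid, and give its edges different sides of the grid, in their cyclic order. Replace each edge between two grids by $N$ parallel edges matching the two sides. Join each port to one vertex of the corresponding side.

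Each sheet of a layout is the sheet of a standard ribbon, its *spine*. The spine is a path with a cycle for each hole hung from its inner vertices, first the fixed holes and then those of the copies in their listed order. The ports are attached to these cycles. At the start of the path is a fixed graph carrying the genus. For a layout $X$, let $X^N$ be the realisation in which every sheet is filled with the $N$-mesh of its spine. We need two observations.

**(a)** Suppose that each sheet of a layout is given a graph of bounded degree and treewidth containing its ports, in which consecutive ports of a hole are at bounded distance. Then attaching the ports to their vertices gives a graph of computably bounded treewidth.

To see this, take a tree decomposition for each sheet. Add $B_i$ to every part containing a vertex near $p_i$, and treat the nodes of each copy in the same way. Add the first bag of each fixed hole to all parts. The roots of each child or copy now lie in one part, so the decompositions can be glued. In particular, the treewidth of $X^N$ is bounded in terms of $w$ and $N$.

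**(b)** The minors of the graphs $X^N$, over all layouts $X$ of one frame, form an ideal.

Removing a copy from a list produces a minor, because the grid from which its cycle hung carries $N$ disjoint paths between the two remaining sides. So two layouts can be combined by concatenating their lists.

An *exchange* consists of a graph $X$ and finitely many pairs $(L_i,L_i')$ of equivalent ribbons on $X$, of genus at most $w$. Its *source* is $X+\sum L_i^N$ and its *target* is $X+\sum L_i'$. Its *width* is the treewidth of the graph formed by $X$ and all the ribbons, where $L_i$ and $L_i'$ share their ports and each port is joined to its vertex by an edge.

### 3.2 Proof of the main theorem

**Proposition 9** *From a nonempty $O$ one can compute $w$ such that every $K\in\mathrm{Forb}(O)$ has a $w$-frame $F$ with $K\in\mathcal M(F)\subseteq\mathrm{Forb}(O)$.*

**Proposition 10** *From $w$ one can compute $N$ with the following property. Let $F$ be a $w$-frame and $L$ a ribbon of genus at most $w$ on any graph $X$. If $X+L^N\in\mathcal M(F)$, then $X+\Phi\in\mathcal M(F)$ for every filling $\Phi$ of the sheet of $L$.*

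**Proposition 11** *For all $w$ and $t$ there is a $u$ with the following property. Let $F$ be a $w$-frame and let $G\in\mathcal M(F)$ have treewidth at most $t$. Then $G$ is a minor of the target of an exchange of width at most $u$ whose source is $X^N$ for some layout $X$ of $F$.*

**Proof of Theorem 8:** Let $\mathcal G=\mathrm{Forb}(O)$. We may assume that $O$ and $\mathcal G$ are nonempty. Compute $w$ and $N$ from Propositions 9 and 10, and a bound $t$ on the treewidth of the graphs $X^N$ from (a). Let $\mathcal T$ be the class of graphs of treewidth at most $t$. For a class $\mathcal B$, let $\mathcal E(\mathcal B,u)$ consist of the minors of targets of exchanges of width at most $u$ with source in $\mathcal B$.

A *certificate* is a finite set $O'\supseteq O$ and an integer $u$ such that

$$\mathcal B=\mathrm{Forb}(O')\cap\mathcal T \text{ is an ideal, and } \mathcal G\cap\mathcal T\subseteq\mathcal E(\mathcal B,u).$$

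*If there is a certificate, then $\mathcal G$ is an ideal.* Write $G\sqsubseteq G'$ if, for every $w$-frame $F$, membership of $G'$ in $\mathcal M(F)$ implies that of $G$. This relation is transitive and contains $\preceq$. By Proposition 10, applied to one sheet at a time, every realisation of a layout $X$ is $\sqsubseteq X^N$. In the same way the target of an exchange is $\sqsubseteq$ its source.

Let $K_1,K_2\in\mathcal G$. By Proposition 9 we have $K_i\sqsubseteq X_i^N\in\mathcal G\cap\mathcal T$ for some layouts $X_i$. The certificate gives $X_i^N\sqsubseteq S_i$ with $S_i\in\mathcal B$. Choose $S\in\mathcal B$ having both $S_i$ as minors, and a $w$-frame $F$ with $S\in\mathcal M(F)\subseteq\mathcal G$. Then $K_1$ and $K_2$ lie in the ideal $\mathcal M(F)$, and so are minors of one member of $\mathcal G$.

*If $\mathcal G$ is an ideal, then there is a certificate.* Take $u$ from Proposition 11, and let $\mathcal B_1,\dots,\mathcal B_m$ be the components of $\mathcal G\cap\mathcal T$. By Theorem 1 each has the form $\mathrm{Forb}(O')\cap\mathcal T$. If none gives a certificate, choose graphs $G_i\in(\mathcal G\cap\mathcal T)\setminus\mathcal E(\mathcal B_i,u)$. They are all minors of one $K\in\mathcal G$, for which Proposition 9 gives a frame $F$. By (b), the graphs $X^N$ of this frame all lie in a single $\mathcal B_i$. Proposition 11 now gives $G_i\in\mathcal E(\mathcal B_i,u)$, a contradiction.

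*Certificates can be checked.* The first condition is decidable by Corollary 4. For the second, regard an exchange as a relational structure, with the numberings and signs as relations. Its treewidth is computably bounded in terms of its width.

The boundary circles of a ribbon can be traced in MSO, and orientability can be expressed. So can each fixed value of the genus, which is the number of edges outside a spanning tree and a disjoint spanning tree of the dual. By the classification of surfaces, two ribbons are equivalent exactly when they have the same genus, the same orientability and the same cyclic lists of ports. Here the lists may be reversed all together in the orientable case, and individually otherwise. Hence being an exchange is an MSO property.

The source and the target are given by transductions. Membership in $\mathcal B$ is expressible through its obstruction set, which Theorem 3 provides. So Theorem 3 also computes the obstruction set of $\mathcal E(\mathcal B,u)$, and we test that none of its members lies in $\mathcal G\cap\mathcal T$.

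The algorithm searches in parallel for a certificate and for a pair $G_1,G_2\in\mathcal G$ satisfying (1), which can be checked by Theorem 2. Exactly one search succeeds. In the second case the algorithm is applied to the two smaller classes. The recursion tree is binary and has no infinite branch, so it is finite. The components are the maximal classes among its leaves, and inclusion is easily decided from obstruction sets. ∎

### 3.3 Consequences

**Corollary 12** *One algorithm learns the obstruction set of every minor closed class from limit queries alone.*

**Proof:** We follow the scheme of Valk and Jantzen [23, 11], with `Components` supplied by Theorem 8.

```
Obstruct := {};
While some I in Components(Obstruct) fails LimitQuery(I) Do Begin
  G := a smallest graph of Forb(Obstruct) that fails MembershipQuery(G);
  Obstruct := Obstruct + { G };
End;
Return ( Obstruct );
```

The size of a graph is its number of vertices and edges. The hypothesis always contains the target, and the loop is entered exactly when the two differ. Each graph added is a new obstruction, so the algorithm stops by Theorem 1. ∎

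Conversely, the ideals that a correct Learner has had confirmed must cover the target $\mathcal G$. If they missed $G\in\mathcal G$, then $\mathcal G\cap\mathrm{Forb}(\{G\})$ would give the same answers. Hence every component must be asked about, and any algorithm for Corollary 12 yields one for Theorem 8. This also shows that membership queries about single graphs never suffice for an infinite class.

**Corollary 13** *Given a Boolean combination of conditions of the form $H\preceq G$, one can compute the obstruction set of the class of minors of the graphs $G$ satisfying it.*

**Proof:** By Theorem 2 it is enough to treat a conjunction, which requires minors $H_1,\dots,H_n$ and forbids those in $O$. The class in question is then the union of the components of $\mathrm{Forb}(O)$ that contain every $H_i$. ∎

## 4 Constructing frames

In this section we prove Proposition 9. Let $\mathcal G=\mathrm{Forb}(O)$, let $d\ge5$ bound the number of vertices of the graphs in $O$, and take $\alpha\ge3$ from Theorem 5.

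A frame *fits* a rooted graph $P$ with the same roots if two conditions hold. First, $P$ has a rooted model in some realisation. Second, whenever $K$ meets $P$ only in roots and $K\cup P\in\mathcal G$, the graph obtained by replacing $P$ by any realisation is also in $\mathcal G$. We must fit a frame to each member of $\mathcal G$, taken without roots. Note that graphs with fitting frames, glued along a set of at most $w$ vertices containing all their roots, are fitted by a plain frame.

### 4.1 Charts

A *chart* of a rooted graph $P$ consists of the following.

- A set $A$ of at most $\alpha$ vertices of $P$.
- A connected bipartite graph $\Gamma$, drawn in a closed surface $\Sigma$ so that all faces are discs. Its vertices are *nodes* and *cells*, and cells have degree one, two or three.
- A nonempty set of *special* faces, and a set of *pins*, which are nodes on special faces.
- For each node $x$, a set $\varphi(x)$ of at most $\alpha$ vertices of $P-A$.
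- For each cell $c$, a subgraph $P_c$ of $P$, its *content*. The roots of $P_c$ are $A$ and the sets $\varphi(x)$ for the nodes $x$ adjacent to $c$.

The graph $P$ must be the edge disjoint union of the contents, and its roots must be $A$ and the sets $\varphi(x)$ for the pins $x$. A cell is *inner* if none of its nodes is on a special face. We impose two conditions.

**(C1)** For each vertex $v\notin A$, the nodes with $v\in\varphi(x)$ and the cells with $v\in P_c$ induce a subgraph of $\Gamma$ which is connected or has a pin in every component.

**(C2)** If $x$ is not on a special face, then $\varphi(x)$ is a single vertex, which lies in no other $\varphi(y)$ and which we identify with $x$. Any two or three nodes of an inner cell $c$ are joined by a connected subgraph of $P_c-A$ containing no other node.

**Lemma 14** *One can compute $w$ with the following property. Suppose that $P$ has a chart of genus at most $\alpha$, with at most $\alpha$ special faces and at most two pins. If every content is fitted by a $w$-frame, then so is $P$.*

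**Proof of Proposition 9 from Lemma 14:** We may assume that $w\ge4\alpha$. Apply Theorem 5 to $K$. Working from the leaves upwards, we fit a frame to every subgraph $P$ of $K$ that lies in the parts at or below $t$ and has its roots in $A_t$.

Put $A=A_t\cap VP$. The *bridges* of $P$ are its edges inside $V_t$, and the components of $P-V_t$ with their edges of attachment. By induction each bridge, rooted at its attachments, is fitted by a frame.

As nodes take the drawn vertices of the torso that lie in $P$, and all the vortex vertices $w_i$. Put $\varphi(w_i)=X_i\cap VP$, and $\varphi(x)=\{x\}$ for the other nodes. Along the inside of each vortex disc draw a cell joining $w_i$ to $w_{i+1}$ for each $i<n$, and a cell adjacent to $w_n$ alone. Give each bridge whose attachments outside $A$ lie in a vortex bag $X_i$ to the $i$th of these cells, for one such $i$.

Group the other bridges by their sets of attachments outside $A$. For each nonempty set draw one cell, beside the vertex, along the edge or inside the triangle. Every content is fitted by a plain frame, and (C1) and (C2) hold.

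Each component of this bipartite graph, drawn in the surface given by its own rotation system, is a chart without pins. Its special faces are those of its vortices, or any one face if it has none. Lemma 14 applies to these charts. They meet each other and the rest of $P$ only in $A$, so a plain frame completes the step. ∎

### 4.2 Distance in a chart

This subsection is an elementary version of the metric of Robertson and Seymour [17]. Place a vertex in each face of $\Gamma$ and join it through each corner of the face to the node at that corner. Call the resulting graph $Q$. Each face of $Q$, called a *tile*, contains one cell and has at most six corners.

A *haven of order $\theta$* chooses a face $\beta(S)$ of every connected subgraph $S$ of $Q$ with at most $\theta$ vertices. We call $\Sigma\setminus\beta(S)$ a *hull* of size $|VS|$. We require that any two chosen faces meet, that no chosen face is a tile, and that every closed curve in a hull is contractible in $\Sigma$.

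Two hulls that meet, of total size at most $\theta$, lie in a hull of at most that total size. Indeed, if $S_1$ meets $S_2$ we use $S_1\cup S_2$. Suppose that they are disjoint. If each lay in the chosen face of the other, then the hull of $S_1$, being connected and missing $S_2$, would lie in $\beta(S_2)$. Hence

$$\text{one of them, say } S_2, \text{ lies in a face of } S_1 \text{ other than } \beta(S_1). \tag{2}$$

Then $\beta(S_1)\subseteq\beta(S_2)$, and we use $S_1$.

The *distance* between two points of $\Sigma$ is the least size of a hull containing both, or infinity if there is none. It satisfies the triangle inequality for sums up to $\theta$. Points of one closed tile are at distance at most $6$. Let $B_r(x)$ be the set of points at distance at most $r$ from $x$. It is a connected union of vertices, edges and closed tiles.

**Lemma 15** *For $30\le r\le\theta/60$ and each point $x$, some cycle of $\Gamma$ bounds a closed disc $\Delta_r(x)\subseteq B_{3r}(x)$ which has $B_r(x)$ in its interior.*

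**Proof:** We first show that $B_{3r}(x)\ne\Sigma$. Suppose otherwise. Join a vertex near $x$ to each vertex $v$ of $Q$ by a path $P_v$ lying in a hull of size at most $3r+6$. For an edge $e=uv$, the cycle $P_u+e+P_v$, taken modulo 2, lies in a hull of size at most $6r+14$. In any hull containing it, this cycle bounds a unique set of tiles. Let $f(e)$ be this set in the hull just described. For each tile $\tau$, one hull contains $\tau$ and the hulls used for its edges, so $\tau=\sum_{e\in\partial\tau}f(e)$ modulo 2. Summing over $\tau$ counts every edge twice and makes the set of all tiles empty, which is absurd.

Put $s=r+12$ and call the points outside $B_{2s}(x)$ *far*. Every closed curve through $x$ in $B_s(x)$ is a product of curves each lying in two hulls of size at most $s$ that contain $x$. Each factor therefore lies in one hull of size at most $2s$, whose chosen face contains all far points. So the curve is contractible, and it crosses any path between far points an even number of times. In the same way, all closed curves in $B_{2s}(x)$ are contractible.

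The boundary circles of a thin neighbourhood of $B_s(x)$ are thus contractible, and none separates two far points. Hence one of them has all far points on its outer side. Its inner side lies in $B_{2s}(x)$, and so is a disc. The closed faces of $\Gamma$ meeting $B_r(x)$ lie in this disc, and their union has a connected interior containing $B_r(x)$. The outer boundary of this union is the required cycle. ∎

### 4.3 Opening a zone

A chart is *linked* if the following holds whenever a cycle of $\Gamma$ bounds a closed disc disjoint from the closed special faces. For every cell inside the disc, there are disjoint paths in the disc, avoiding that cell, from all its nodes to nodes of the cycle.

Suppose that we have chosen points $z$, called *centres*, whose discs $\Delta_r(z)$ are disjoint. The *zone* $Z(r)$ is the component of $\Sigma\setminus\bigcup B_r(z)$ that contains the complement of these discs. Its points are farther than $r$ from all centres, and all other points are within $3r$ of a centre. It is the interior of a sheet with one hole for each centre, whose ports are the occurrences of nodes along its boundary walks.

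If all cells in a zone $Z$ are inner, a *$Z$-variant* of $P$ is obtained as follows. Remove the contents of these cells, keeping only $A$ and the nodes on the boundary of $Z$. Add any number of copies of these contents, sharing $A$ but with private nodes, each attached to a new hole. If $\Sigma$ is orientable, the nodes keep their clockwise order. Then add any filling. Leaving one copy in each tile shows that $P$ has a rooted model in some $Z$-variant.

The next lemma confines rare kinds of content near a few centres. The idea goes back to the homogeneous walls of [18], and a related structure theorem appears in [16].

**Lemma 16** *One can compute $\theta$ and $m$ with the following property. Let $P$ have a linked chart with at most $3\alpha+1$ special faces and a haven of order $\theta$. Then there are a radius $r\le\theta/1000$ and at most $m$ centres, at pairwise distance more than $100r$, such that:*

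1. *all cells in $Z=Z(r)$ are inner, and one of them is farther than $100r$ from all centres;*
2. *if $K$ meets $P$ only in roots and $K\cup P\in\mathcal G$, then $K\cup P'\in\mathcal G$ for every $Z$-variant $P'$.*

**Proof:** List the nodes of each inner cell, clockwise if $\Sigma$ is orientable. The *label* of the cell records its degree, and which graphs on at most $d+\alpha+3$ vertices, with which assignments of the roots, have rooted models in its content. The number of labels has a computable bound $\lambda$. Replacing a content by another with the same label preserves all minors with at most $d$ vertices, even if some roots have been identified.

Put $k=d^2+d\alpha+d$. Take $h$ from Theorem 7 for $p=5k+\alpha$, and put $\rho=30\cdot3^h$ and $\mu=10^{k+3}$. By Lemma 15, every point $x$ lies inside $h$ nested discs in $B_\rho(x)$, bounded by disjoint cycles of $\Gamma$.

*Choosing the centres.* Start with the vertices of $Q$ in the special faces as centres, and $R=100\rho$. Repeat the following.

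- If two centres are within $\mu R$, discard one and multiply $R$ by $4\mu$.
- Otherwise consider the labels that occur farther than $R$ from all centres. Try to *reserve* $k$ cells with each of these labels, greedily, keeping the reserved cells farther than $\mu R$ from each other and from the centres. If this succeeds, stop. If it fails at some label, make the cells reserved so far into centres and multiply $R$ by $4\mu$.

The special faces always stay within $R/2$ of the centres. So do all cells of a label at which we have failed. There are therefore at most $\lambda$ failures, and both the number of centres and the final $R$ are computably bounded. Choose $\theta$ larger than $1000\mu$ times the bound on $R$.

Put $Z_i=Z(10^iR)$ and $r=10^{k+1}R$, so that $Z_0\supseteq\dots\supseteq Z_{k+1}=Z$. The cells in $Z_0$ are inner and their labels have reserved cells. This gives the first assertion. Call the discs $\Delta_{3\rho}(c)$ around the reserved cells $c$ *islands*. They are disjoint and lie in $Z$.

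*Marking a model.* Suppose that $K\cup P'$ has a model of some $H\in O$, and take the model minimal. Its maximum degree is at most $d$. *Mark* the edges representing edges of $H$, the edges of the model incident with $A$, and the vertices representing isolated vertices of $H$. At most $k$ items are marked. So for some $i\le k$, no marked item is a node in $Z_i\setminus Z_{i+1}$, or an edge or non-root vertex of the content of a cell there.

Give private nodes to the cells in $Z_{i+1}\setminus Z$. This turns $P'$ into a $Z_{i+1}$-variant with a model having the same marked items. Move each marked item in the filling into a new copy of a content with at least two nodes. Such a content exists on the boundary of an island, and (C2) lets it take the place of an edge.

In a copy without marked items the model merely connects some of the nodes. We draw this connection and discard the copy. At most $k$ copies remain.

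*Moving the copies.* Let $W$ consist of $A$, the nodes of the remaining copies, and the marked vertices and ends of marked edges outside these copies. Let $M$ consist of $W$ and the unmarked part of the model outside these copies. After each component of $M$ is contracted, the copies and the marked items form a graph with $H$ as a minor. This depends only on the labels of the copies and on which pairs of $W$ are connected by $M$.

Since the chart is linked, the nodes of each reserved cell have disjoint paths to the boundary of its island. The surface $Z_{i+1}$ is connected, and is non-orientable if $\Sigma$ is. So a homeomorphism of $Z_{i+1}$ with compact support carries the holes of the copies onto islands of distinct reserved cells with the same labels, and their nodes onto the ends of these paths. Extend $M$ along the paths, and replace the copies by the contents of the reserved cells.

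*Removing the filling.* Let $K'$ consist of $K$, the set $W$, and the contents of three kinds of cell: those that are not inner, those outside $Z_i$ holding a marked edge or a marked non-root vertex, and the reserved cells just used. Let $\Gamma'$ be the subgraph of $\Gamma$ formed by all other cells and their nodes. Inside the content of such a cell, replace $M$ by edges of $\Gamma'$ making the same connection. Let $D$ be the drawing obtained by superimposing $\Gamma'$ and the moved filling, with vertices at the crossings.

Subdivide each edge of $D$ that is not part of $\Gamma'$ by a vertex $v$. This vertex lies in $Z_{i+1}$ and outside the interiors of the islands used. So it is farther than $\rho$ from all cells of the three kinds, from their nodes, and from the nodes in $W$. Theorem 7, applied to $K'$ and $D$, lets us delete these vertices one at a time while preserving the connections on $W$.

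What remains of $M$ can be pruned to lie in $\Gamma'\cup K'$, and it uses nothing new in $K'$. By (C2) its passages through cells can be made inside their contents. Hence $H\preceq K\cup P$, which proves the second assertion. ∎

### 4.4 Proof of Lemma 14

Take $\theta$ and $m$ from Lemma 16. Every bag constructed below has a size computable from $\alpha$, $\theta$ and $m$, and this determines $w$.

Any set of cells gives *subcharts*, one for each component of the graph formed by these cells and their nodes. The pins of a subchart are its old pins and its nodes adjacent to other cells. Its special faces are the old ones and the newly created faces. Conditions (C1) and (C2), and being linked, are inherited.

*Making the chart linked.* We use induction on the size of $\Gamma$. Suppose that the condition fails for a disc and a cell $c$. Paths between nodes that share no node cannot share a cell, since cells have degree at most three. So by Menger's theorem, a set $S$ of fewer than $\deg c$ nodes separates $c$ from the nodes of the cycle.

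The component $Y$ of $\Gamma-S$ containing $c$ also contains a node, and it lies in the disc. Together with its at most two neighbours it forms a smaller chart in the sphere, with these neighbours as pins and a special face at each. By induction its graph is fitted by a frame. Contract $Y$ to one cell with this graph as content, delete loops and repeated edges, and apply induction again. We may therefore assume that the chart is linked.

*Cutting short cycles.* Suppose that $Q$ has a noncontractible cycle with at most $\theta$ vertices. Cut $\Sigma$ along it and cap the new holes. Make the new faces special, and make both halves of each cut node pins. We obtain one or two linked charts of smaller genus, whose frames can be combined by a plain frame.

After at most $\alpha$ rounds, each chart has at most $3\alpha$ special faces and at most $2+2\alpha\theta$ pins, which we call *old*. Each chart either lies in the sphere or has no such cycle. In the second case every connected $S$ with at most $\theta$ vertices has exactly one face that is not a disc, and these faces form a haven.

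*Using a haven.* Given a haven, apply Lemma 16. Fix a centre $z$, and let $v_0,v_1,\dots,v_{2n}=v_0$ be the boundary walk of $Z$ around it, where $v_0$ is a node.

Each $v_j$ lies in a hull of size at most $r$ containing $z$. Being on the boundary of $Z$, it lies on the subgraph $S_j$ defining this hull. By (2), any two of the $S_j$ meet, since neither can lie in the interior of the hull of the other. Hence $B_r(z)$ contains a tree $T$ in $Q$, of radius at most $2r$ about $v_0$, through all the $v_j$.

Each edge of the walk outside $T$ closes a cycle of length at most $4r+1$. This cycle bounds a disc in $\Delta_r(z)$ which we call a *pocket*. All these edges border on $Z$, so no pocket contains another. The pockets of all the centres therefore partition the tiles outside $Z$.

For $0\le j<n$, form a bag with port $v_{2j}$. It consists of the roots of $P$ and the sets $\varphi(x)$ for the nodes $x$ on the paths of $T$ from $v_0$ to $v_{2j}$, $v_{2j+1}$ and $v_{2j+2}$. The descendants of a vertex of $T$ and the rest of $T$ are disjoint connected sets, so they do not alternate around the hole. Thus each node contributes to consecutive bags, and by (C1) each vertex of $P$ lies in consecutive bags.

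Concatenate the bags of all the centres. Take $Z$ as the sheet and the frames of the contents in $Z$ as the palette, with the roots of $P$ added to them as unused roots. Take frames for the subcharts of the pockets as the children. By Lemma 16 this surface frame fits $P$. It remains to fit frames to the subcharts of the pockets, which lie in the sphere.

*Charts in the sphere.* We use induction on the number of cells. Besides the old special faces and pins, we allow one *outer* special face carrying at most $4\theta$ *outer* pins. The pockets above satisfy this, and otherwise any face may be declared outer. A chart with one cell is fitted by hypothesis. There are three further cases.

1. There are at most $2\theta$ outer pins. Remove a cell on the outer face. The remaining subcharts have at most $2\theta+3$ outer pins, and a plain frame combines them with that cell.

2. There are more than $2\theta$ outer pins, and some connected $S\subseteq Q$ with at most $\theta$ vertices has no face containing more than half of them. Then $S$ has at least two faces. It contains the vertex $o$ of the outer face, since $o$ is adjacent to all outer pins. Divide the cells according to the faces of $S$. Each subchart is smaller and has at most $\theta+2\theta$ outer pins, all on one face. A plain frame combines them.

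3. Otherwise the faces containing more than half of the outer pins form a haven, and we use the surface frame above. A pocket is not the chosen face of its cycle, for otherwise all of $Z$ would be within $5r+1$ of a centre. So a pocket contains at most half of the outer pins, and does not contain $o$. Its subcharts are smaller and have at most $4r+1+2\theta$ outer pins, all on one face.

This proves Lemma 14, and with it Proposition 9. ∎

## 5 Meshes and thin drawings

### 5.1 Proof of Proposition 10

We may assume that $w\ge3$. Throughout, "bounded" means bounded by a computable function of $w$, and $N$ is taken much larger than these bounds. Fix a model of $X+L^N$ in a realisation of $F$. For each edge of $L$ not ending in a port, the two grids and the edges between them form an $N\times2N$ grid, which we call a *domino*.

*Finding the sheet.* The realisation has a tree decomposition of adhesion at most $w$, with one part for each frame or copy used. For each of its separations, the rows and columns of a domino whose trees avoid the separator all lie on one side. At most $w^2$ vertices of the domino lie strictly on the other side. Overlapping dominoes choose the same side, so all dominoes do. Hence there is a part towards which all the separations point.

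Call a vertex of the mesh *bad* if its tree meets a bag of the frame at this part. If the frame were plain, deleting at most $w$ bad vertices would break a domino into pieces of at most $w^2$ vertices, which is impossible. So it is a surface frame. Add to its filling a cycle through the ports of each copy, running alongside the hole.

*Few vertices are bad.* Let $A^+$ be the union of the first bags of the fixed holes. It contains $A$ and has at most $w^2$ vertices. Take the filling together with cliques on the bags, delete $A^+$, and add a new vertex to all the bags of one hole. The result is a minor of a $(w+2)$-nearly embedded graph. Take $q$ from Theorem 6 for $w+2$, and put $\ell=q(w^2+1)$.

Suppose that a domino has $\ell^4$ vertices, farther than $\ell$ from its boundary, whose trees meet bags of the same hole. We argue as in [9]. Some $\ell^2$ of them lie in distinct rows or in distinct columns, say columns. Contract the middle of every column, so that these vertices lie on one row with $\ell$ rows above and below it. Divide them into $\ell$ consecutive blocks, and join successive blocks by nested paths, alternately above and below.

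This gives a model of the $\ell\times\ell$ grid in which every tree meets a bag of that hole. Some $q\times q$ subgrid avoids $A^+$. Its model restricts to the graph described above, where the new vertex is adjacent to all its trees. This contradicts Theorem 6. So each domino has only boundedly many bad vertices farther than $\ell$ from its boundary.

*Drawing the mesh.* Call a vertex of a domino *good* if it is farther than $2w^2$ from the boundary and from all bad vertices. A good vertex belongs to a connected set of more than $w^2$ vertices that are not bad. Its tree therefore lies in the filling and the copies.

The tree also meets the filling, ports included. Otherwise consider the at most $w^2$ vertices whose trees lie strictly inside the same copy. The component of them containing our vertex would have at most three neighbours, which cannot happen in the interior of a grid.

Because of the added cycles, each good tree meets the filling in a connected set, and the sets of adjacent good vertices are adjacent. So the good vertices inherit a drawing in the sheet. The drawing of a $5\times5$ square of good vertices is either the usual plane one or has positive genus, since the square is a subdivision of a 3-connected planar graph. At most $w$ disjoint squares have positive genus.

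Call a vertex *clean* if it is the centre of a good square drawn in the usual way. Outside a margin of bounded width, all but boundedly many vertices of each domino are clean.

*Thickening.* In each grid choose a concentric square ring of clean vertices, within $N/4$ of its boundary. In each domino join the two rings by a straight line of clean vertices in its middle third. For each port, continue from the ring towards the corresponding side by two clean edges. From there take any path to the port outside the ring, disjoint from the other choices. Open each ring by deleting an edge.

The clean parts now contain a subdivision of $L$. It is drawn in the sheet with the ribbon structure of $L$, because this structure is the usual one at each of its vertices and edges. Keep the trees of $X$ and of the paths to the ports, and discard the rest of the model and of the filling. Push the drawing of $L$ off the holes.

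A thin neighbourhood of this drawing is the sheet of $L$ with some discs removed. It meets the retained trees only at its ports. Any filling $\Phi$ can be drawn in it, which gives a realisation of $F$ having $X+\Phi$ as a minor. ∎

### 5.2 Proof of Proposition 11

Here "bounded" means bounded in terms of $w$ and $t$. We first prove the following by induction on the depth of $F$.

> Suppose that $G$ has a rooted model in a realisation of $F$, and that the vertices of $G$ without roots induce a graph $G_0$ of treewidth at most $t$. Then $G$ has a rooted model in a realisation in which each sheet is filled by a ribbon of bounded treewidth equivalent to its spine.

Given a model, contract its trees inside any one child or copy. The resulting vertices that contain no root of that child or copy are vertices of $G_0$, so induction applies there. It is therefore enough to repair the top sheet of a surface frame.

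*Simplifying the model.* Delete the unused part of the filling. Remove the vertices of the bags from the trees of the model, and call the components that lie in the filling and the copies *pieces*. There are three kinds.

- A piece is *exceptional* if a drawn edge joins it to a port of a fixed hole, or if its tree has two or more edges from it to $A$. Fewer than $w$ pieces have the second property, since the trees contain no cycle.
- Any other piece with a tree edge to $A$ is *anchored*.
- The remaining pieces are *ordinary*. They are whole trees of vertices of $G_0$.

We make three changes, each of which leaves a rooted model of $G$ after surplus edges are ignored.

First, where a piece connects two or three nodes through a copy, draw this connection alongside the hole. At most one piece does so at each hole. For each piece $D$ meeting the sheet, contract its drawn part to one vertex $x_D$, joined to those nodes of copies that lie in $D$.

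Second, suppose that such a piece $D$ is anchored. Then some copy contains a path in $D$ from one of its nodes to a vertex of $A$ in the same tree. Delete $x_D$, and end each edge formerly incident with it at its own new duplicate of this copy, in which only that path is used. Call these duplicates *anchors*.

Third, consider a copy with no node in an exceptional piece. Inside it, the ordinary pieces and the model edges between them may form two or three components containing nodes. If so, give each of these components its own duplicate of the copy. This is possible in the sheet because there are at most three nodes. Ordinary components without nodes stay in the first duplicate. All other pieces are repeated in each duplicate, with a new anchor at each of their nodes, so they remain connected to their trees.

Now consider the graph $\Psi$ whose vertices are the ordinary $x_D$ and the copies with no exceptional node, with the drawn edges between them. Within each such copy, the ordinary part of the model connects its at most three neighbours in $\Psi$. It can therefore be contracted to a star on them. Thus contracting each copy into a suitable neighbour, and deleting isolated copies, turns $\Psi$ into a minor of $G_0$.

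*Forming the ribbon.* Move the drawing slightly away from the holes, and join each port to its former position by an edge. Surround each hole by a cycle crossing these edges. Add cut edges to make the drawing connected, and at most $w$ further edges to make all faces other than the holes discs. None of these edges need end on the new cycles. Replace each vertex of degree more than three by a small cycle, and subdivide edges to make the graph simple. This gives a ribbon $L'$ equivalent to the spine.

Call two points *near* if they are joined by a curve meeting $L'$ at most $100$ times, the holes being capped. The following parts of $L'$ are all near one of at most $3w$ faces: those coming from the fixed holes, from the exceptional pieces, from the copies adjacent to these pieces, and from the further edges.

If $L'$ had very large treewidth, it would contain a large flat wall near none of these faces. The wall avoids the added cut edges and the anchors, which are pendant. So it lies in the part of $L'$ coming from $\Psi$. In the contraction of this part to a minor of $G_0$, any two points that are merged are near each other. They are therefore a bounded number of bricks apart, if they lie well inside the wall. A sufficiently sparse selection of rows and columns survives as a large grid minor of $G_0$, which is impossible. This completes the induction.

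*Ordering the copies.* For each sheet take a binary tree decomposition of $L'$ of bounded width, with a separate leaf for each copy containing one of its ports. List the copies in the order of these leaves, and let $L$ be the resulting spine.

The path of $L$ crosses each separation of the decomposition a bounded number of times. Its cycles follow those of $L'$ around the holes, and the rest of $L$ has bounded size. So $L\cup L'$ has bounded degree and bounded treewidth. By (a), the pairs $(L,L')$ form an exchange of bounded width. Its source is $X^N$ for the layout $X$ just constructed, and its target has $G$ as a minor. ∎

## 6 Conclusions

We have shown that the outside description of a minor closed class determines its inside description effectively. With Theorem 2, this makes unions, intersections and complements of closed sets computable in both forms. In the terminology of [11], the graph minor order is ideally effective. For learning, the result identifies what an equivalence query contributes: it can be replaced by finitely many questions, each about one increasing sequence of graphs.

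The algorithm contains unbounded searches, and we have no estimate of its running time. It would be interesting to bound the number of components, and the size of their obstructions, in terms of the size of $O$.

Corollary 12 shows that computing an obstruction set is equivalent to answering limit queries. It does not say how to answer them for a particular class, and for the knotlessly embeddable graphs mentioned in [22] we do not know how.

Finally, our proof relies on the structure theory of graph minors. We do not know whether components can be computed for the immersion order, to which the learning algorithm of [22] also applies.
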